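# One-pass Recursive Shrinkage Thresholding for Well-conditioned Transelliptical Graphs: Only Weak Edges Count

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transelliptical graphical models whose latent correlation matrix has its spectrum between two known positive constants. We assume no sparsity. Given $n\gtrsim\log d$ observations, a one-pass algorithm with running time $O(nd^2)$ estimates every entry $(j,k)$ of the latent precision matrix with error $O(\sqrt{\log d/n}+w_jw_k)$. Here $w_j$ is the Euclidean norm of the entries of column $j$ that lie below a threshold of order $\sqrt{\log d/n}$. If the spectral interval contains $[1/2,2]$, the first term is unavoidable, and so is the second when $d\ge n^2+2$. The algorithm also recovers any graph with edge strengths at least $\beta$ from the optimal $O(\beta^{-2}\log d)$ observations, whatever its degree. In contrast, the oracle solution based on Kendall's tau can get an edge sign wrong at polynomially larger sample sizes, even for Gaussian data.

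## 1 Introduction

Transelliptical graphical models allow unknown monotone transformations of the variables and arbitrarily heavy tails (Liu et al., 2012). The central question about them is how much this flexibility costs in sample size and in computation. The usual approach inserts the transformed Kendall's tau matrix into a procedure designed for Gaussian data.

Zhao and Liu (2016) follow this approach with a nonconvex regularizer. Their algorithm, APISTA, converges linearly to the oracle solution, which is the plug-in estimator that knows the true support. Let $s$ be the column sparsity of the latent precision matrix, $M$ its matrix $\ell_1$ norm, and $\beta$ its smallest nonzero magnitude. For a bounded spectrum, their graph recovery theorem requires $n\gtrsim M^2s\beta^{-2}\log d$.

The sharpest entrywise result that we know for these models is due to Barber and Kolar (2018). Their estimator has a remainder of order $s\log d/n$. It gives confidence intervals when $s\log d=o(\sqrt n)$, and thresholding it calls for $n\gtrsim(\beta^{-2}+s\beta^{-1})\log d$. This remainder is minimax over $s$-sparse matrices even for Gaussian data (Ren et al., 2015). For the smaller Gaussian copula family, Zhao (2026) obtains the $\ell_2$ rate $\sqrt{s\log d/n}$ without dependence on $M$. All of these bounds deteriorate with $s$, which can be as large as $\beta^{-2}$.

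We show that only the entries below the noise level are costly. We propose the recursive iterative shrinkage thresholding algorithm (RISTA) and prove the following for models with known spectral bounds.

1. Entry $(j,k)$ can be estimated with error $O(\sqrt{\log d/n}+w_jw_k)$, where $w_j$ is the Euclidean norm of the sub-threshold entries of column $j$. For $s$-sparse matrices, $w_jw_k\lesssim s\log d/n$, so this contains the known rate. It also applies to dense matrices.
2. The signed graph is recovered from $O(\beta^{-2}\log d)$ observations, with no condition on $s$ or $M$ and no incoherence condition.
3. An off-diagonal estimate is asymptotically normal if $w_j,w_k\to0$ and $w_jw_k=o(n^{-1/2})$, provided that $d\to\infty$ and $\log^2d=O(n)$. This allows degrees of order $n/\log d$.
4. If the spectral interval contains $[1/2,2]$, the order in item 2 is optimal. The product in item 1 is then also optimal when $d\ge n^2+2$.

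These results cannot be reached by a better analysis of the oracle solution. We exhibit Gaussian models in which that solution has a bias of order $s/n$. It has a wrong sign at $n\approx s^{3/2}$, whereas RISTA needs only $O(s\log^3s)$ observations.

RISTA avoids this bias by using each observation once. Its gradient error is a martingale, so it solves the population problem with a perturbed linear term. The main technical step is to prove contraction without losing a factor equal to the number of iterations. We do this by confining each iterate to a set of coordinates that is determined before the next batch is read.

Several ingredients come from earlier work.

- The gradient recursion is that of Nguyen et al. (2017) and Fang et al. (2018). Li et al. (2022) study its statistical behavior for smooth strongly convex problems.
- Streaming sparse estimation is studied by Agarwal et al. (2012) and Steinhardt et al. (2014). The latter control the support under an irrepresentable condition.
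- Our unbiased estimator of the latent correlation matrix combines the sine series argument of Krivine (1979) with randomized power series, as in Kar and Karnick (2012).
- Our last step is a de-sparsifying correction (Janková and van de Geer, 2015) with the double sample splitting of Newey and Robins (2018).

The closest precedent for item 1 is Li (2020). That paper shows that the number of small coefficients can replace the sparsity in part of the sample size condition for the debiased Lasso. It treats sparse, correctly specified linear models under an incoherence condition.

NOTATIONS: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $e_j$ for the $j$th basis vector. Scalar functions act on matrices entrywise. A subvector $v_{\mathcal A}$ is padded with zeros when a vector in $\mathbb R^d$ is needed. Soft thresholding is $[\mathrm{soft}_\lambda(v)]_k=\mathrm{sign}(v_k)(|v_k|-\lambda)_+$. For $p=1,2$, let $\|Z\|_{\psi_p}=\inf\{t>0:\mathbb Ee^{|Z/t|^p}\le2\}$. The letters $c,C,C_0,C_1,\dots$ denote universal positive constants. The letter $K$ denotes a constant that depends only on the spectral bounds and may change between lines. Throughout, $d\ge3$ and $\ell=\log d$.

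## 2 Background and Problem Setup

### 2.1 Transelliptical Graphical Models

**Definition 2.1.** Let $\Sigma$ be a positive definite correlation matrix. A vector $X\in\mathbb R^d$ is transelliptical with latent correlation matrix $\Sigma$ if
$$(f_1(X_1),\dots,f_d(X_d))^T\overset d=\xi\,\Sigma^{1/2}U.$$
Here the $f_j$ are strictly increasing, $U$ is uniform on the unit sphere, and $\xi>0$ is independent of $U$.

We observe $n$ independent copies of $X$. The functions $f_j$ and the law of $\xi$ are unknown. The graph is the off-diagonal support of $\Theta^*=\Sigma^{-1}$. For fixed $0<\psi_{\min}\le1\le\psi_{\max}$, we work with the class
$$\mathcal U=\{\Sigma^{-1}:\ \Sigma_{jj}=1\text{ for all }j,\ \ \psi_{\min}I\preceq\Sigma\preceq\psi_{\max}I\}.$$
This is the class of Zhao and Liu (2016) without the constraints on $s$ and $M$. Its members have diagonal entries at least $1$ and columns of norm at most $1/\psi_{\min}$.

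### 2.2 Weak Mass and Nonconvex Regularization

**Definition 2.2.** The weak mass of $v\in\mathbb R^d$ at level $\tau$ is
$$w_\tau(v)=\Big(\sum_kv_k^2\,\mathbb 1(|v_k|<\tau)\Big)^{1/2}.$$

The weak mass is zero if all nonzero entries have magnitude at least $\tau$. It is at most $\tau\sqrt{s_0}$ if at most $s_0$ nonzero entries fall below $\tau$.

Column $j$ of $\Theta^*$ minimizes $\frac12\theta^T\Sigma\theta-b^T\theta$ with $b=e_j$. We treat a general $b$ and write $\theta^*=\Sigma^{-1}b$. We use the MCP regularizer of Zhang (2010), written as $\lambda\|\theta\|_1+\mathcal H_\lambda(\theta)$, where
$$[\nabla\mathcal H_\lambda(\theta)]_k=-\mathrm{sign}(\theta_k)\min\{\alpha|\theta_k|,\lambda\}.$$
The map $\nabla\mathcal H_\lambda$ is $\alpha$-Lipschitz.

## 3 Method

### 3.1 Unbiased Rank-one Probes

A pair of observations gives a sign vector $V=\mathrm{sign}(X-X')$. The population Kendall's tau matrix $\Gamma=\mathbb EVV^T$ satisfies $\Sigma=\sin(\pi\Gamma/2)$. We estimate this sine without bias by sampling one term of its series. Draw an integer $J\ge0$, independently of the data, with
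$$\mathbb P(J=i)=\frac{(\pi/2)^{2i+1}}{(2i+1)!\,\sinh(\pi/2)}.$$
Read the next $2J+1$ unused pairs of observations, and form
$$Y=V_1\circ\cdots\circ V_{2J+1},\qquad A=(-1)^J\sinh(\pi/2)\,YY^T.\tag{3.1}$$
We call $A$ a probe. Multiplying a vector by a probe takes $O(d)$ operations.

### 3.2 Recursive Iterative Shrinkage Thresholding Algorithm

RISTA takes $N$ independent pairs $(A_i,a_i)$ with mean $(\Sigma,b)$, together with bounds $\mu I\preceq\Sigma\preceq LI$. Put
$$\kappa=L/\mu,\qquad q=1-\frac1{4\kappa},\qquad T=\lceil4\kappa\log(N/\ell)\rceil.$$
Divide the input into consecutive batches of sizes
$$m_0=\Big\lceil\frac N4\Big\rceil,\qquad m_t=\Big\lceil\frac{Nq^{t-1}}{16\kappa}+\frac N{4T}\Big\rceil\quad(1\le t\le T).\tag{3.2}$$
Let $\bar a_0$ be the average of the $a_i$ in batch $0$, and $\bar A_t$ the average of the $A_i$ in batch $t$.

> **Algorithm 1 (RISTA).**
>
> **Initialize:** $\theta^0\leftarrow0$, $g^0\leftarrow-\bar a_0$.
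>
> **For** $t=0,\dots,T$:
>
> 1. $\theta^{t+1}\leftarrow\mathrm{soft}_{\lambda/L}\big(\theta^t-[g^t+\nabla\mathcal H_\lambda(\theta^t)]/L\big)$.
> 2. If $t<T$, then $g^{t+1}\leftarrow g^t+\bar A_{t+1}(\theta^{t+1}-\theta^t)$.
>
> **Output:** $\widehat\theta=\theta^{T+1}$.

The matrices $\bar A_t$ are never formed. With rank-one inputs, the algorithm takes $O(Nd)$ time and $O(d)$ memory.

### 3.3 Entrywise Correction

For transelliptical data, set
$$N=\lfloor n/24\rfloor,\qquad\mu=\psi_{\min},\qquad L=8\psi_{\max}.\tag{3.3}$$
Form three groups of $N$ probes, and return zero if the observations run out. Running RISTA on the first group with $a_i=e_j$ gives column $j$ of a matrix $\widehat\Theta$. The second group gives $\widehat\Theta'$ in the same way. With $\bar A$ the average of the third group, define
$$\widetilde\Theta=\widehat\Theta^T+\widehat\Theta'-\widehat\Theta^T\bar A\,\widehat\Theta'.\tag{3.4}$$
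Let $\widehat\sigma_{jk}^2$ be the sample variance of $(\widehat\Theta^TA_i\widehat\Theta')_{jk}$ over the third group. Each probe costs $O(d^2)$ operations, so the whole procedure takes one pass and $O(nd^2)$ time.

## 4 Theory

We begin with two assumptions on the general problem. The first concerns the input, and the second the tuning.

**Assumption 4.1.** The pairs $(A_i,a_i)$ are i.i.d. with mean $(\Sigma,b)$. The matrix $\Sigma$ is symmetric with $0\prec\mu I\preceq\Sigma\preceq LI$, and $\|b\|\le1$. For all unit vectors $u,v$,
$$\|u^T(A_i-\Sigma)v\|_{\psi_1}\le L,\qquad\|u^T(a_i-b)\|_{\psi_1}\le\kappa.$$

**Assumption 4.2.** For sufficiently large universal constants $C_1$ and $C_2$,
$$\lambda=C_1\kappa^{5/2}\sqrt{\ell/N},\qquad\alpha=\mu/2,\qquad N\ge C_2\kappa^6\ell.$$

The threshold that separates strong from weak entries is
$$\tau=3\lambda/\mu.$$

### 4.1 Computational Theory

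Let $\mathcal S=\{k:|\theta^*_k|\ge\tau\}$. Let $Q$ be $(\Sigma_{\mathcal{SS}})^{-1}$ padded with zeros to a $d\times d$ matrix. Both objects are deterministic.

**Theorem 4.1 (Geometric Convergence and Unbiased Expansion).** Suppose that Assumptions 4.1 and 4.2 hold. There is a mean-zero random vector $\zeta$, determined by the input, such that for every fixed $u$ and $0<x\le N$,
$$\mathbb P\Big(|u^T\zeta|>C_0\kappa\|u\|\sqrt{x/N}\Big)\le2e^{-x},\qquad\mathbb E(u^T\zeta)^2\le\frac{C_0^2\kappa^2\|u\|^2}N.\tag{4.1}$$
With probability at least $1-2d^{-4}$, the following statements hold.

(1) $\|\theta^{t+1}-\theta^t\|\le q^t/L$ for $0\le t\le T$. In particular, $\|\widehat\theta\|\le4/\mu$.

(2) $\widehat\theta-\theta^*=-Q\zeta+r$, where $\|r\|\le3\kappa\,w_\tau(\theta^*)+2\ell/(\mu N)$.

(3) If $w_\tau(\theta^*)=0$, then $\mathrm{sign}(\widehat\theta)=\mathrm{sign}(\theta^*)$ and $\|\widehat\theta-\theta^*\|_\infty\le\lambda/\mu$.

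Appendix A contains the proof. The essential feature of (2) is that the remainder does not depend on $|\mathcal S|$.

**Remark 4.2.** The theorem also covers regression without a linear model. Suppose that $\mathbb EXX^T\succeq\mu I$, that $\|u^TX\|_{\psi_2}\le\sigma$ for unit $u$, and that a response $y$ is scaled to have $\|y\|_{\psi_2}\le1/\sigma$. The $\psi_1$ norm of a product is at most the product of the $\psi_2$ norms, and centering at most doubles it. Hence $(A,a)=(XX^T,yX)$ satisfies Assumption 4.1 with $L=2\sigma^2$. RISTA therefore recovers the signs of the best linear predictor whenever its nonzero coefficients have magnitude at least $\tau$. Taking $a=e_j$ gives the same conclusion for sub-Gaussian precision matrices.

### 4.2 Statistical Theory

We first check Assumption 4.1 for the probes.

**Lemma 4.3.** Let $X$ be transelliptical with $\Theta^*\in\mathcal U$. The probes (3.1), formed from an infinite sample, satisfy Assumption 4.1 with $a_i=e_j$ and the parameters (3.3). With probability at least $1-e^{-3N}$, the first $3N$ probes use at most $n$ observations.

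Appendix B contains the proof.

**Assumption 4.3.** The data are transelliptical with $\Theta^*\in\mathcal U$. The estimators are those of §3.3, with $\lambda$ and $\alpha$ as in Assumption 4.2. The sample size satisfies $n\ge C_3\kappa^7\log d$, where $\kappa=8\psi_{\max}/\psi_{\min}$ and $C_3=48\max\{C_2,9C_1^2\}$.

Under this assumption, $\tau$ has order $\sqrt{\log d/n}$. We write $w_j=w_\tau(\Theta^*e_j)$. The next theorem is our main result.

**Theorem 4.4 (Parameter Estimation).** Under Assumption 4.3, with probability at least $1-2/d^2$,
$$|\widetilde\Theta_{jk}-\Theta^*_{jk}|\le K\Big(\sqrt{\frac{\log d}n}+w_jw_k\Big)\qquad\text{for all }j,k.$$

The estimator does not use the values $w_j$. If one column has no weak entries, then all of its entries are estimated at the rate $\sqrt{\log d/n}$, however dense the other columns are.

**Theorem 4.5 (Graph Estimation).** Suppose that Assumption 4.3 holds and that every nonzero entry of $\Theta^*$ has magnitude at least $\beta\in(0,1]$. If
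$$n\ge C_3\kappa^7\,\frac{\log d}{\beta^2},$$
then $\mathrm{sign}(\widehat\Theta)=\mathrm{sign}(\Theta^*)$ with probability at least $1-1/d^2$.

Both theorems are proved in Appendix C. The same expansion gives confidence intervals of length $O_P(n^{-1/2})$.

**Theorem 4.6 (Inference).** Consider a sequence of models satisfying Assumption 4.3, with fixed spectral bounds, $d\to\infty$ and $\log^2d=O(n)$. Let $j\ne k$, and suppose that $w_j+w_k\to0$ and $\sqrt n\,w_jw_k\to0$. Then $\widehat\sigma_{jk}=O_P(1)$ and
$$\sqrt N(\widetilde\Theta_{jk}-\Theta^*_{jk})/\widehat\sigma_{jk}\ \Rightarrow\ \mathcal N(0,1).$$

Appendix D contains the proof. The conditions on $w_j$ and $w_k$ hold if each of the two columns has $o(\sqrt n/\log d)$ nonzero entries below $\tau$. The number of larger entries is unrestricted.

**Theorem 4.7 (Lower Bounds).** Let $\psi_{\min}\le1/2$ and $\psi_{\max}\ge2$.

(1) Let $0<\beta\le1/2$. For every graph estimator, there is a Gaussian model in $\mathcal U$, with all nonzero entries of magnitude at least $\beta$, on which it fails with probability at least
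$$1-\frac{n\beta^2+\log2}{\log\binom d2}.$$

(2) Let $d\ge n^2+2$ and $x,y\in(0,1/2]$, and compute weak masses at any level $\tau\le1$. For every estimator $\check\Theta_{12}$, there is a Gaussian model in $\mathcal U$ with $w_1\le x$ and $w_2\le y$ for which
$$\mathbb P\big(|\check\Theta_{12}-\Theta^*_{12}|\ge xy/8\big)\ge1/5.$$

Appendix E contains the proof. Part (1) is the standard Fano bound (see Wang et al., 2010). Part (2) adapts the mixture method of Ren et al. (2015). Together with Theorem 4.5, part (1) shows that the minimax sample size for graph recovery over $\mathcal U$ has order $\beta^{-2}\log d$ for large $d$. This order is the same for Gaussian and transelliptical data.

## 5 Discussions

We compare RISTA with the oracle solution. Let $\widehat\Gamma$ be the sample Kendall's tau matrix and $\widehat S=\sin(\pi\widehat\Gamma/2)$. For the first column, Zhao and Liu (2016) find a stationary point of the objective
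$$\tfrac12\theta^T\widehat S\theta-\theta_1+\mathcal R_\lambda(\theta),\tag{5.1}$$
where the loss is that of Liu and Luo (2015) and $\mathcal R_\lambda$ is MCP or SCAD. If $\mathcal A$ is the true support of this column, the oracle solution $\theta^{\mathrm o}$ equals $(\widehat S_{\mathcal{AA}})^{-1}(e_1)_{\mathcal A}$ on $\mathcal A$ and vanishes elsewhere.

Let $d=s+3$, $\varrho=1/4$ and $t\in\{0,\beta\}$. From independent standard normal variables $\epsilon_k$, define
$$\begin{aligned}X_1&=\epsilon_1,&X_2&=\varrho X_1+\sqrt{1-\varrho^2}\,\epsilon_2,\\X_3&=\varrho X_2+tX_1+\sigma\epsilon_3,\qquad&X_k&=\beta X_1+\sqrt{1-\beta^2}\,\epsilon_k\quad(k\ge4),\end{aligned}\tag{5.2}$$
where $\sigma$ is chosen so that $X_3$ has unit variance.

**Theorem 5.1 (Failure of the Oracle Solution).** Consider a sequence of models (5.2) with $n\beta^2\ge1$, $s\beta^2\to0$ and $n\beta/s\to0$. Eventually the spectrum of $\Sigma$ lies in $[1/2,2]$, and every nonzero entry of $\Theta^*$ has magnitude at least $\beta$. With probability tending to one, the following statements hold.

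(1) If $t=\beta$, then $\Theta^*_{31}<0<\theta^{\mathrm o}_3$.

(2) If $t=0$, no choice of MCP or SCAD parameters makes $\theta^{\mathrm o}$ a stationary point of (5.1) with the correct support.

Appendix F contains the proof. For example, take $\beta=1/(\sqrt s\log s)$ and $n=\lceil s^{3/2}\rceil$. The oracle solution fails at this sample size, while Theorem 4.5 requires only $O(s\log^3s)$ observations.

The failure has a simple source. Fitting the $s$ leaves subtracts a multiple of the *Spearman* matrix from the correlation matrix of the first three variables. The two matrices are not proportional, so the subtraction changes the zero pattern of the inverse.

Our results concern rates. They require known spectral bounds, and we have not optimized the constants or the powers of $\kappa$. We do not claim that the intervals of Theorem 4.6 have efficient variance, and we have not run numerical experiments. Whether the bound on the largest eigenvalue of $\Sigma$ can be removed is left open.

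## A Proof of Theorem 4.1

We use the following form of Bernstein's inequality. Suppose that a martingale $(M_i)$ starts at zero and has at most $m$ increments, each with conditional $\psi_1$ norm at most $\sigma$. Then
$$\mathbb P\big(\max_i|M_i|>C\sigma\sqrt{mx}\big)\le2e^{-x}\quad(0<x\le m),\qquad\mathbb EM_i^2\le2m\sigma^2.\tag{A.1}$$
Indeed, each increment has conditional moment generating function at most $e^{Ch^2\sigma^2}$ for $|h|\le c/\sigma$, and Doob's inequality gives the tail bound.

Put $\nu=N/\ell\ge C_2\kappa^6$. For large $C_2$,
$$T\le5\kappa\log\nu\le\nu/8\le N/8.$$
The batches (3.2) therefore use at most $3N/4+T+1\le N$ inputs.

Write $\delta^t=\theta^t-\theta^{t-1}$. Both $\theta^t$ and $\delta^t$ are determined by the batches before batch $t$. Define the deterministic map
$$G(\theta)=\theta-[\Sigma\theta-b+\nabla\mathcal H_\lambda(\theta)]/L.$$
Its Lipschitz constant is at most $\|I-\Sigma/L\|+\alpha/L\le\rho:=1-1/(2\kappa)$.

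**Step 1: The gradient error.** Define
$$\zeta^t=b-\bar a_0+\sum_{i=1}^t(\bar A_i-\Sigma)\delta^i\,\mathbb 1(\|\delta^i\|\le q^{i-1}/L),\qquad\zeta=\zeta^T.$$
For a unit vector $u$, reveal the inputs one at a time. The numbers $u^T\zeta^t$ are then values of a martingale with at most $N$ increments.

An increment in batch $0$ has $\psi_1$ norm at most $\kappa/m_0\le4\kappa/N$. An increment in batch $i\ge1$ has conditional $\psi_1$ norm at most $q^{i-1}/m_i\le16\kappa/N$. Thus (A.1) gives (4.1), and the tail bound also holds for $\max_t|u^T\zeta^t|$.

We have $\|Q\|\le1/\mu$. The matrix $I-Q\Sigma$ is an orthogonal projection for the inner product $u^T\Sigma v$, so its spectral norm is at most $\sqrt\kappa$. Apply the tail bound with $x=7\ell$ to the $3d$ vectors $e_k$, $(I-Q\Sigma)e_k$ and $\mu Qe_k$. If $C_1\ge6C_0$, then outside an event of probability $6d^{-6}\le d^{-4}$,
$$\max_t\|\zeta^t\|_\infty\le\frac\lambda2,\qquad\|(I-\Sigma Q)\zeta\|_\infty\le\frac\lambda2,\qquad\|Q\zeta\|_\infty\le\frac\lambda{2\mu}.\tag{A.2}$$

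**Step 2: Predictable supports.** Let
$$\mathcal B_t=\{k:|G_k(\theta^t)|>\lambda/(2L)\},\qquad\mathcal I_t=\mathcal B_{t-1}\cup\mathcal B_t,$$
and put
$$k_0=\min\Big\{d,\frac{200\kappa^2}{\lambda^2}\Big\}=\min\Big\{d,\frac{200\nu}{C_1^2\kappa^3}\Big\}.$$
We claim that, with probability at least $1-d^{-4}$, for every $1\le t\le T$,
$$|\mathcal I_t|\le k_0\quad\Longrightarrow\quad\big\|[(\bar A_t-\Sigma)\delta^t]_{\mathcal I_t}\big\|\le\frac\mu4\|\delta^t\|.\tag{A.3}$$

Condition on the batches before batch $t$. This fixes both $\mathcal I_t$ and $\delta^t$, so no union bound over supports is needed. If $|\mathcal I_t|\le k_0$, the unit sphere on $\mathcal I_t$ has a $1/2$-net with at most $5^{k_0}$ points. At each point $u$ of the net, (A.1) gives
$$\mathbb P\big(|u^T(\bar A_t-\Sigma)\delta^t|>\mu\|\delta^t\|/8\big)\le2e^{-cm_t/\kappa^2}.$$
Since $m_t\ge N/(4T)$, the probability that (A.3) fails for some $t$ is at most
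$$2T\,5^{k_0}e^{-cE},\qquad\text{where }E=\frac N{\kappa^2T}.$$
Using $\kappa^3\le\sqrt{\nu/C_2}$ and $\log\nu\le4\nu^{1/4}$, we obtain
$$E\ge\frac{\nu\ell}{5\kappa^3\log\nu}\ge\frac{\sqrt{C_2}}{20}\,\nu^{1/4}\ell.\tag{A.4}$$

For large $C_2$, this exceeds any prescribed multiple of $\ell$ and of $\log(2T)\le4\nu^{1/4}$. If $d\le\nu^{1/4}$, it also exceeds any prescribed multiple of $k_0$. If $d>\nu^{1/4}$, then $\log\nu\le4\ell$, and the first inequality in (A.4) gives
$$E\ge\frac\nu{20\kappa^3}\ge\frac{C_1^2k_0}{4000}.$$
Taking $C_1$ and $C_2$ large proves the claim. From now on we assume (A.2) and (A.3).

**Step 3: Contraction.** We show by induction that $\|\delta^t\|\le q^{t-1}/L$ for $1\le t\le T+1$. We have $\theta^1=\mathrm{soft}_{\lambda/L}((b-\zeta^0)/L)$. By (A.2), $|\theta^1_k|\le|b_k|/L$ for every $k$, which proves the case $t=1$.

Suppose that the bound holds up to some $t\le T$. For $i\le t$, we then have $\|\theta^i\|\le4\kappa/L=4/\mu$, and all indicators in $\zeta^i$ equal one. Hence $g^i=\Sigma\theta^i-b+\zeta^i$, and
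$$\theta^{i+1}=\mathrm{soft}_{\lambda/L}\big(G(\theta^i)-\zeta^i/L\big).\tag{A.5}$$
By (A.2), $\theta^{i+1}$ is supported on $\mathcal B_i$. Moreover,
$$\|G(\theta^i)\|\le\|G(0)\|+\|\theta^i\|\le5/\mu,$$
so $|\mathcal B_i|\le100\kappa^2/\lambda^2$. It follows that $\delta^{t+1}$ is supported on $\mathcal I_t$ and that $|\mathcal I_t|\le k_0$.

Soft thresholding is $1$-Lipschitz in each coordinate. Therefore (A.5) and (A.3) give
$$\|\delta^{t+1}\|\le\rho\|\delta^t\|+\frac1L\big\|(\zeta^t-\zeta^{t-1})_{\mathcal I_t}\big\|\le\Big(\rho+\frac1{4\kappa}\Big)\|\delta^t\|=q\|\delta^t\|.$$
This proves (1).

**Step 4: The output.** Let $P(\theta)=\mathrm{soft}_{\lambda/L}(G(\theta)-\zeta/L)$. This map is $\rho$-Lipschitz, and $\widehat\theta=P(\theta^T)$. Write $w=w_\tau(\theta^*)=\|\theta^*_{\mathcal S^c}\|$, and define
$$z=\theta^*_{\mathcal S}-Q\zeta,\qquad y=z-[(I-\Sigma Q)\zeta+\nabla\mathcal H_\lambda(z)]/L.$$
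Since $b=\Sigma\theta^*$, we have
$$G(z)-\zeta/L=y+\Sigma\theta^*_{\mathcal S^c}/L.\tag{A.6}$$

Let $k\in\mathcal S$. Then $[(I-\Sigma Q)\zeta]_k=0$, and (A.2) gives $|z_k|\ge\tau-\lambda/(2\mu)\ge\lambda/\alpha$. Thus $y_k=z_k+\lambda\,\mathrm{sign}(z_k)/L$. For $k\notin\mathcal S$, we have $z_k=0$ and $|y_k|\le\lambda/(2L)$. Consequently $\mathrm{soft}_{\lambda/L}(y)=z$, and (A.6) gives $\|P(z)-z\|\le w$.

By (1), $\|\widehat\theta-\theta^T\|\le q^T/L\le\varepsilon:=1/(L\nu)$. Hence
$$\|\theta^T-z\|\le\varepsilon+\|\widehat\theta-z\|,\qquad\|\widehat\theta-z\|\le\rho\|\theta^T-z\|+w.$$
Solving these inequalities yields
$$\max\{\|\theta^T-z\|,\|\widehat\theta-z\|\}\le2\kappa(w+\varepsilon).\tag{A.7}$$
Since $r=\widehat\theta-z-\theta^*_{\mathcal S^c}$, this proves (2).

Finally, let $w=0$. For $C_1\ge4$, the right side of (A.7) is at most $\lambda/(2L)$. For $k\notin\mathcal S$, (A.6) gives
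$$|G_k(\theta^T)-\zeta_k/L|\le|y_k|+\|\theta^T-z\|\le\lambda/L,$$
so $\widehat\theta_k=0$. For $k\in\mathcal S$, we have $|\widehat\theta_k-\theta_k^*|\le\lambda/(2\mu)+\lambda/(2L)\le\lambda/\mu<\tau$. This proves (3). ∎

## B Proof of Lemma 4.3

By monotonicity, $V$ is the sign vector of $\Sigma^{1/2}(\xi U-\xi'U')$. The vector $\xi U-\xi'U'$ is rotation invariant and almost surely nonzero, so its direction is uniform. Thus $V\overset d=\mathrm{sign}(Z)$ with $Z\sim\mathcal N(0,\Sigma)$, and Sheppard's formula gives $\Gamma=(2/\pi)\arcsin\Sigma$. By independence,
$$\mathbb EA=\sum_{i\ge0}\frac{(-1)^i(\pi/2)^{2i+1}}{(2i+1)!}\,\Gamma^{\circ(2i+1)}=\sin(\pi\Gamma/2)=\Sigma.$$
The probes use disjoint blocks of observations, with i.i.d. lengths that are independent of the data. They are therefore i.i.d.

Barber and Kolar (2018) proved that $V$ is sub-Gaussian at the scale of the condition number of $\Sigma$. To get the scale $\psi=\psi_{\max}$, we use Theorem 1 of Chen et al. (2015). It states that if $\Sigma$ has unit diagonal and $\Sigma\preceq\psi I$, then for nonnegative measurable $\phi_k$,
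$$\mathbb E\prod_k\phi_k(Z_k)\le\prod_k\big(\mathbb E\phi_k(Z_k)^\psi\big)^{1/\psi}.$$
It follows that
$$\mathbb Ee^{u^TV}\le\prod_k\cosh(\psi u_k)^{1/\psi}\le e^{\psi\|u\|^2/2}.\tag{B.1}$$
The same bound holds for $Y$, because conditioning on $J$ and on all factors except $V_1$ only changes the signs of the entries of $u$.

For unit $u$, integrating this bound against a normal density gives $\mathbb Ee^{h(u^TY)^2}\le(1-2h\psi)^{-1/2}$. The right side equals $2$ at $h=3/(8\psi)$. Hence $\|(u^TY)(v^TY)\|_{\psi_1}\le8\psi/3$ for unit $u,v$, and
$$\|u^T(A-\Sigma)v\|_{\psi_1}\le\frac83\sinh(\pi/2)\,\psi+\frac\psi{\log2}\le8\psi.$$

At least $12N$ pairs of observations are available, and $\mathbb E2^{2J+1}=2\cosh(\pi/2)<16/e$. By Markov's inequality, $3N$ probes need more than $12N$ pairs with probability at most $(16/e)^{3N}2^{-12N}=e^{-3N}$. ∎

## C Proof of Theorems 4.4 and 4.5

Since $N\ge n/48$, Assumption 4.3 implies Assumption 4.2. By Lemma 4.3, we may work with an infinite sample at a cost of $e^{-3N}\le d^{-3}$ in probability.

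**Proof of Theorem 4.4.** Let $\widehat\theta_j$ and $\widehat\theta'_k$ be columns of $\widehat\Theta$ and $\widehat\Theta'$. Using Theorem 4.1, write their errors as
$$D_j=-Q_j\zeta_j+r_j,\qquad D'_k=-Q_k\zeta'_k+r'_k.$$
These equations define $r_j$ and $r'_k$ on the whole sample space. Unprimed random quantities depend only on the first group, and primed ones only on the second. Since $\Sigma\Theta^*=I$, definition (3.4) gives
$$\widetilde\Theta_{jk}-\Theta^*_{jk}=-\widehat\theta_j^T(\bar A-\Sigma)\widehat\theta'_k-D_j^T\Sigma D'_k,\tag{C.1}$$
where
$$D_j^T\Sigma D'_k=-\zeta_j^TQ_j\Sigma D'_k-r_j^T\Sigma Q_k\zeta'_k+r_j^T\Sigma r'_k.\tag{C.2}$$

Theorem 4.1 applies to all $2d$ runs outside an event of probability $4d^{-3}$. In that case all estimated columns and their errors have norm at most $K$, and
$$\max\{\|r_j\|,\|r'_j\|\}\le K(w_j+\ell/N)\le K.\tag{C.3}$$
The last term of (C.2) is then at most $K(w_jw_k+\ell/N)$ in absolute value.

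The other three terms are controlled by conditioning, each with $x=7\ell$. Conditioning on the second group and applying (4.1) gives
$$|\zeta_j^TQ_j\Sigma D'_k|\le K\|D'_k\|\sqrt{\ell/N}.$$
Conditioning on the first group and applying (4.1) gives
$$|r_j^T\Sigma Q_k\zeta'_k|\le K\|r_j\|\sqrt{\ell/N}.$$
Conditioning on both groups and applying (A.1) gives
$$|\widehat\theta_j^T(\bar A-\Sigma)\widehat\theta'_k|\le K\|\widehat\theta_j\|\|\widehat\theta'_k\|\sqrt{\ell/N}.$$
These bounds hold for all $j,k$ outside an event of probability $6d^{-5}\le d^{-3}$. Substituting them into (C.1) and (C.2) proves the theorem. The total failure probability is at most $6d^{-3}\le2d^{-2}$. ∎

**Proof of Theorem 4.5.** Since $1/\mu\le\kappa$, the sample size condition gives
$$\tau\le3C_1\kappa^{7/2}\sqrt{48\ell/n}\le\beta.$$
Thus every $w_j$ is zero, and Theorem 4.1(3) applies to each column. The total failure probability is at most $2d^{-3}+d^{-3}\le d^{-2}$. ∎

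## D Proof of Theorem 4.6

We use the notation of Appendix C. A column of $\Theta^*$ has at most $(\mu\tau)^{-2}\le KN/\ell$ strong entries. By (4.1), $\mathbb E\|Q_j\zeta_j\|^2\le K/\ell\to0$, and the same holds for $Q_k\zeta'_k$. Together with (C.3), this shows that $D_j$, $D'_k$, $r_j$ and $r'_k$ all have norm $o_P(1)$.

By the conditional Chebyshev inequality, the first two terms of (C.2) are $o_P(N^{-1/2})$. Since $\ell/N=O(N^{-1/2})$, the third is
$$O_P\big((w_j+\ell/N)(w_k+\ell/N)\big)=o_P(N^{-1/2}).$$

Now condition on the first two groups, and put $u=\widehat\theta_j$ and $v=\widehat\theta'_k$. The first term of (C.1) is an average of $N$ centered i.i.d. variables. With probability tending to one, their $\psi_1$ norms are at most $K$. We will show that their variance is at least $1/K$. Lyapunov's theorem and the consistency of the sample variance then complete the proof.

With probability tending to one,
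$$u_jv_k+u_kv_j=\Theta^*_{jj}\Theta^*_{kk}+(\Theta^*_{jk})^2+o_P(1)\ge1/2.$$
Represent the first factor of a probe as $V_1=\mathrm{sign}(W+\sqrt\mu\,\epsilon)$, where $W\sim\mathcal N(0,\Sigma-\mu I)$ and $\epsilon\sim\mathcal N(0,I)$ are independent. Condition also on $W$, $J$ and the other factors. The coordinates of $Y$ are then independent signs.

The product $(u^TY)(v^TY)$ is a multilinear polynomial of degree two in these signs. By its orthogonal decomposition, its conditional variance is at least
$$(u_jv_k+u_kv_j)^2\,\mathrm{Var}(Y_j)\,\mathrm{Var}(Y_k),$$
where the variances are also conditional. By Chebyshev's inequality, $|W_j|\le2$ and $|W_k|\le2$ hold together with probability at least $1/2$. On that event both variances are at least $1/K$. Averaging over the conditioning gives $\mathrm{Var}(u^TAv)\ge1/K$. ∎

## E Proof of Theorem 4.7

**Part (1).** Consider the $\binom d2$ matrices $\Sigma=I+\beta(e_je_k^T+e_ke_j^T)$. Each inverse lies in $\mathcal U$ and has a single edge, of magnitude $\beta/(1-\beta^2)$. The Kullback–Leibler divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$ is $-\frac12\log(1-\beta^2)\le\beta^2$. Fano's inequality gives the claim.

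**Part (2).** Put $p=d-2$ and $v=(x/2,y/2)^T$. Let $R$ be the $2\times2$ correlation matrix with off-diagonal entry $v_1v_2$. For $g\in\{\pm p^{-1/2}\}^p$, define
$$\Sigma_0=\begin{pmatrix}R&0\\0&I_p\end{pmatrix},\qquad\Sigma_g=\begin{pmatrix}R&vg^T\\gv^T&I_p\end{pmatrix}.$$
Both are within $1/16+\sqrt2/4<1/2$ of $I$ in spectral norm, so their inverses lie in $\mathcal U$.

Under $\Sigma_g$, we can write $X_i=v_i\,g^TX_{\{3,\dots,d\}}+\sqrt{1-v_i^2}\,\epsilon_i$ for $i=1,2$, with independent errors. Hence $\Theta^*_{12}=0$, and the off-diagonal part of column $i$ has norm $v_i/(1-v_i^2)\le2v_i$. Under $\Sigma_0$,
$$xy/4\le|\Theta^*_{12}|=\frac{v_1v_2}{1-v_1^2v_2^2}\le\min\{x,y\}.$$
The diagonal entries are at least $1\ge\tau$. Thus $w_1\le x$ and $w_2\le y$ in all of these models.

Let $M_g=\Sigma_0^{-1/2}\Sigma_g\Sigma_0^{-1/2}-I$, and let $a=v^TR^{-1}v=\|M_g\|^2\le2/15$. Let $\Lambda_g$ be the likelihood ratio of one observation against $\Sigma_0$. Gaussian integration gives
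$$\mathbb E_0\Lambda_g\Lambda_{g'}=\det(I-M_gM_{g'})^{-1/2}=(1-a\,g^Tg')^{-1}.$$
Take $g$ and $g'$ independent and uniform. The chi-square divergence of the $n$-sample mixture from the null satisfies
$$1+\chi^2=\mathbb E(1-a\,g^Tg')^{-n}\le\mathbb Ee^{2an|g^Tg'|}\le2e^{2a^2n^2/p}<2.1.$$
The total variation distance is therefore at most $\frac12\sqrt{1.1}<3/5$.

Every test between the null and the mixture thus has an error probability of at least $1/5$. The two values of $\Theta^*_{12}$ differ by at least $xy/4$. Applying this to the test that selects the value nearer to $\check\Theta_{12}$ proves the claim. ∎

## F Proof of Theorem 5.1

Put $\mathcal B=\{1,2,3\}$, $\mathcal W=\{4,\dots,d\}$ and $\eta=\pi^2s/(9n)$. The hypotheses imply
$$s\to\infty,\qquad\eta\to0,\qquad n^{-1/2}\le\beta=o(\eta).\tag{F.1}$$
We have $\|\Sigma_{\mathcal{WB}}\|=O(\beta\sqrt s)=o(1)$ and $\|\Sigma_{\mathcal{WW}}-I\|=o(1)$. The block $\Sigma_{\mathcal{BB}}$ tends to $\Sigma^0=(\varrho^{|a-b|})_{a,b\le3}$, whose spectrum lies in $[3/5,5/3]$.

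Factoring the density in (5.2) gives $\Theta^*_{13}=-t/\sigma^2$ and $\Theta^*_{1k}=-\beta/(1-\beta^2)$ for $k\in\mathcal W$. The only other edges are $\{1,2\}$ and $\{2,3\}$, whose weights tend to $-\varrho/(1-\varrho^2)$. This proves the deterministic assertions.

**Step 1: Deviations of $\widehat S$.** By Hoeffding's representation, $\widehat\Gamma$ is an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ independent copies of $VV^T$. Jensen's inequality, (B.1), Bernstein's inequality and a net argument give
$$\mathbb E\|\widehat\Gamma-\Gamma\|=O(\sqrt{s/n}),\qquad\mathbb E[u^T(\widehat\Gamma-\Gamma)v]^2=O(\|u\|^2\|v\|^2/n).\tag{F.2}$$
The same representation bounds every fixed moment of $\sqrt n(\widehat\Gamma-\Gamma)_{jk}$, uniformly in $j$ and $k$.

Let $\Delta=\widehat S-\Sigma$. Taylor's theorem gives
$$\Delta=\frac\pi2\cos(\pi\Gamma/2)\circ(\widehat\Gamma-\Gamma)+F,\qquad|F_{jk}|\le\frac{\pi^2}8(\widehat\Gamma-\Gamma)_{jk}^2.$$
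Hence $\|F\|_{\mathrm F}=O_P(s/n)$ and $u^TFv=O_P(\|u\|_1\|v\|_1/n)$ for deterministic $u,v$.

Let $D_i$ be the diagonal matrix formed from the entrywise product of $2i$ fresh copies of $V$. For any matrix $H$,
$$\cos(\pi\Gamma/2)\circ H=\sum_{i\ge0}\frac{(-1)^i(\pi/2)^{2i}}{(2i)!}\,\mathbb E[D_iHD_i].$$
The coefficients are absolutely summable, and each $D_i$ is orthogonal. So both bounds in (F.2) also hold for $\cos(\pi\Gamma/2)\circ(\widehat\Gamma-\Gamma)$. We conclude that
$$\|\Delta\|=O_P(\sqrt\eta),\qquad u^T\Delta v=O_P\Big(\frac{\|u\|\|v\|}{\sqrt n}+\frac{\|u\|_1\|v\|_1}n\Big).\tag{F.3}$$
Also, $\cos(\pi\Gamma_{ka}/2)\to1$ uniformly over $k\in\mathcal W$ and $a\in\mathcal B$. Therefore
$$\Big\|\Delta_{\mathcal{WB}}-\frac\pi2(\widehat\Gamma-\Gamma)_{\mathcal{WB}}\Big\|_{\mathrm F}=o_P(\sqrt\eta).\tag{F.4}$$

**Step 2: The second-order term.** For $k\in\mathcal W$, let $Z_k=\sqrt n(\widehat\Gamma-\Gamma)_{\mathcal Bk}\in\mathbb R^3$. Define $f(x)=(6/\pi)\arcsin(x/2)$ and $R=f(\Sigma^0)$. Let $\phi=2\Phi-1$, where $\Phi$ is the standard normal distribution function.

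By the Hájek projection, entry $a$ of $Z_k$ differs by $o(1)$ in $L^2$ from $2n^{-1/2}$ times a sum of $n$ centered independent copies of
$$\mathbb E\big[\mathrm{sign}(X_k-X'_k)\,\mathrm{sign}(X_a-X'_a)\mid X\big].$$
As $\beta\to0$, this bounded function tends uniformly to $\phi(X_k)\phi(X_a)$. In the limit, any two leaves are independent of each other and of $X_{\mathcal B}$. Moreover, $\mathbb E\phi(X_k)^2=1/3$ and $\mathbb E\phi(X_a)\phi(X_b)\to R_{ab}/3$.

By Lindeberg's theorem, $(Z_4,Z_5)$ converges to two independent $\mathcal N(0,4R/9)$ vectors. The moment bounds in Step 1 then give
$$\mathbb EZ_4Z_4^T\to4R/9,\qquad\mathrm{Cov}(Z_{4a}Z_{4b},Z_{5a}Z_{5b})\to0.$$
The $Z_k$ are exchangeable, so Chebyshev's inequality yields $s^{-1}\sum_kZ_kZ_k^T\to4R/9$ in probability. By (F.4),
$$\Delta_{\mathcal{WB}}^T\Delta_{\mathcal{WB}}=\eta R+o_P(\eta).\tag{F.5}$$

**Step 3: The Schur complement.** By (F.3), $\widehat S$ is positive definite with probability tending to one. Let $H$ and $\widehat H$ be the Schur complements of the $\mathcal W$ blocks in $\Sigma$ and $\widehat S$. Then $H^{-1}=\Theta^*_{\mathcal{BB}}$ and $\widehat H^{-1}=(\widehat S^{-1})_{\mathcal{BB}}$.

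Let $U$ be the $d\times3$ matrix with upper block $I_3$ and lower block $-\Sigma_{\mathcal{WW}}^{-1}\Sigma_{\mathcal{WB}}$. The $\mathcal W$ rows of $\Sigma U$ vanish, and $U^T\Sigma U=H$. Block elimination therefore gives the exact identity
$$\widehat H=H+U^T\Delta U-(\Delta U)_{\mathcal W}^T\,\widehat S_{\mathcal{WW}}^{-1}\,(\Delta U)_{\mathcal W}.$$

The lower block of $U$ has norm $o(1)$, so the columns of $U$ have $\ell_1$ norm $o(\sqrt s)$. By (F.1) and (F.3), the following hold in spectral norm:
$$U^T\Delta U=o_P(\eta),\qquad(\Delta U)_{\mathcal W}=\Delta_{\mathcal{WB}}+o_P(\sqrt\eta),\qquad\widehat S_{\mathcal{WW}}=I+o_P(1).$$
With (F.5), these give $\widehat H=H-\eta R+o_P(\eta)$.

The first and third columns of $H^{-1}$ tend to $(1,-\varrho,0)^T/(1-\varrho^2)$ and $(0,-\varrho,1)^T/(1-\varrho^2)$. Inverting $\widehat H$, we obtain
$$(\widehat S^{-1})_{31}=\Theta^*_{31}+\eta\gamma+o_P(\eta),\qquad\gamma=\frac{f(\varrho^2)-2\varrho f(\varrho)+\varrho^2}{(1-\varrho^2)^2}.\tag{F.6}$$
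Since $f(1/16)>0.0596$ and $f(1/4)<0.2394$, we have $\gamma>0.002$.

**Step 4: Conclusion.** If $t=\beta$, the first column of $\Theta^*$ has full support, so $\theta^{\mathrm o}_3=(\widehat S^{-1})_{31}$. The true entry $-\beta/\sigma^2$ is negative and is $o(\eta)$. Thus (F.6) proves (1).

If $t=0$, the support omits only coordinate $3$. Hence $\widehat S\theta^{\mathrm o}-e_1=ge_3$ for a scalar $g$. The equation $\theta^{\mathrm o}_3=0$ and (F.6) give
$$g=-\frac{(\widehat S^{-1})_{31}}{(\widehat S^{-1})_{33}}=-\eta\gamma(1-\varrho^2)+o_P(\eta).$$
We also have $\theta^{\mathrm o}_{\mathcal W}=-\widehat S_{\mathcal{WW}}^{-1}\widehat S_{\mathcal{WB}}\theta^{\mathrm o}_{\mathcal B}$ and $\|\theta^{\mathrm o}\|=O_P(1)$. It follows that
$$\min_{k\in\mathcal W}|\theta^{\mathrm o}_k|\le\frac{\|\theta^{\mathrm o}_{\mathcal W}\|}{\sqrt s}=O_P(\beta+n^{-1/2})=o_P(\eta).$$
With probability tending to one, therefore, $\min_{k\in\mathcal W}|\theta^{\mathrm o}_k|<|g|$.

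Suppose that, on this event, $\theta^{\mathrm o}$ is stationary for (5.1) and has the correct support. Stationarity at coordinate $3$ requires $|g|\le\lambda$. At each $k\in\mathcal W$, the loss gradient vanishes and $\theta^{\mathrm o}_k\ne0$, so the derivative of the regularizer must vanish too. For MCP and SCAD, this requires $|\theta^{\mathrm o}_k|\ge\lambda$. These two requirements contradict $\min_{k\in\mathcal W}|\theta^{\mathrm o}_k|<|g|$, which proves (2). ∎
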